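# Finding Minimum-Cost Flows When Costs and Capacities Are Kept Apart

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical scaling algorithms for minimum-cost flow compare costs with costs and capacities with capacities, but never one with the other. We ask how much the two kinds of data must tell each other, and how often. Suppose that one party knows the capacities of a network with $m$ arcs, another knows the costs, both know the graph, and local computation is free. Let $L=\min\{\log U,\log C,m\}$, where $U$ and $C$ bound the integer capacities and costs; for real data $L=m$. We give a deterministic protocol that finds a minimum-cost circulation with $r\ge2$ messages and $O(m(L/r+\log m))$ bits in all. For $r$ at most a small constant times $L/\log^2m$, we prove that $\Omega(mL/r)$ bits are needed in the worst case, even with randomization. Hence if each message carries at most $m$ bits, and $L$ is at least a large constant times $\log^4m$, the optimal number of messages is $\Theta(\sqrt L)$. We obtain a corresponding tradeoff for the transportation problem with real data.

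## 1. Introduction

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m\ge2$ arcs, parallel arcs being allowed. Each arc $e$ has a *capacity* $u(e)\ge0$ and a *cost* $c(e)$. A *circulation* is a function $f$ on the arcs such that

$$0\le f(e)\le u(e)\quad\text{for every arc } e,\tag{1}$$

$$\sum_{e\text{ enters }v}f(e)=\sum_{e\text{ leaves }v}f(e)\quad\text{for every vertex } v.\tag{2}$$

We seek a circulation minimizing $\sum_ec(e)f(e)$. Capacities are integers at most $U$ and costs are integers of absolute value at most $C$, where $U,C\ge2$. We write $U=\infty$ or $C=\infty$ when the corresponding data are arbitrary reals. Logarithms are binary, and

$$L=\min\{\log U,\ \log C,\ m\}.\tag{3}$$

Edmonds and Karp [10] solved this problem by scaling capacities, and Goldberg and Tarjan [14] by scaling costs. Ahuja, Goldberg, Orlin, and Tarjan [1] nested one loop inside the other and obtained a time bound of $O(nm\log\log U\log(nC))$. The two loops reappear in the $m^{1+o(1)}\log U\log C$ bounds of [4,6]. For polynomially bounded data, Wice [25] has recently obtained near-linear expected time.

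Although double scaling interleaves work on costs with work on capacities, it never mixes the numbers. Each of its tests concerns prices and costs alone, or flows and capacities alone. The algorithm is thus a conversation between the two halves of the input. This suggests the question of how short such a conversation can be, and how many times it must change direction.

To make the question precise, give the capacities to Alice, the costs to Bob, and the graph to both. An *$r$-round protocol* consists of at most $r$ messages sent in alternation, after which Alice outputs a minimum-cost circulation. We count the total number of bits sent in the worst case. Local computation is free. We know of no earlier study of this division of the input.

Our answer is that, for the worst graphs, the number of bits is

$$\Theta(mL/r)\qquad\text{if } 2\le r\le\alpha L/\log^2m,\tag{4}$$

where $\alpha>0$ is an absolute constant. The upper bound is deterministic, and it takes the form $O(m(L/r+\log m))$ for every $r\ge2$. The lower bound holds for randomized protocols, even if only the flow on one arc is wanted.

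A phase of bit scaling reveals one bit per arc, and at that rate it takes $L$ phases to reveal $L$-bit data. By (4), if $L\ge\alpha^{-2}\log^4m$, then $\Theta(\sqrt L)$ messages of that size are necessary and sufficient. For the transportation problem with $n$ vertices and real data, the answer is $\Theta(n^2/r)$ bits for $r$ from 2 up to a constant times $n/\log^2n$.

Earlier work bears on the two ends of the upper bound. With two rounds, one party can send its data, or equivalent data of bounded length in the manner of Frank and Tardos [12]. With many rounds, the parties can fix arcs as in the algorithms of Tardos [21] and Orlin [18]. Our protocol joins these two methods, and the lower bound shows that nothing better lies between them in the range of (4).

Communication has been studied when the *arcs* or *constraints* are divided between the parties [3,13,23]. In that setting Assadi, Chen, and Khanna [2] proved round lower bounds for weighted maximum flow by pointer chasing. Their reduction devotes a potential arc to each input bit, whereas (4) can be as large as $m^2$. Mulmuley [16] proved a lower bound on the parallel time for minimum-cost flow in a model without bit operations. Our model allows every operation on either kind of data, but none that mixes them.

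The proofs use four ideas:

(a) The arc-fixing lemma of Tardos [21], with bits charged to fixed arcs in the spirit of Orlin [18].

(b) A choice of scale at which every number transmitted is paid for by a fixed arc, up to a constant factor.

(c) Simulation of circuits by flows, which goes back to Goldschlager, Shaw, and Staples [15]; see also [20].

(d) A network with $O(k)$ arcs and $O(k)$-bit data that acts as an addressable memory of $k^2$ bits, stored entirely in its capacities or entirely in its costs. The second version uses Zadeh's network [26] to convert a cost into an amount of flow.

Section 2 reduces the problem to one in which the roles of cost and capacity can be exchanged. Section 3 gives a protocol for that problem, and Section 4 counts its bits. Section 5 constructs the memories, and Section 6 uses them to prove the lower bound. Section 7 discusses limitations and open problems.

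## 2. The Box Problem

A *sign vector* is a vector with entries in $\{0,1,-1\}$. A subspace $S$ of $\mathbb R^N$ is *regular* if each of its nonzero vectors of minimal support is a multiple of a sign vector. For a set $F$ of coordinates, let $S_F$ consist of the vectors of $S$ that vanish on $F$. We use the following standard facts [11,22].

(R1) In a directed graph, the solutions of (2) form a regular space. So do the *tensions*, the arc functions of the form $(v,w)\mapsto p(v)-p(w)$.

(R2) If $S$ is regular, so are $S_F$ and the orthogonal complement $S^\perp$.

(R3) Every vector $x$ of a regular space $S$ is a nonnegative combination of sign vectors $z\in S$ that *conform* to $x$, meaning that $z_e\ne0$ implies $z_ex_e>0$.

In the *box problem*, two parties know a regular space $S\subseteq\mathbb R^N$ of dimension $d$, where $N\ge2$. The *sender* knows a vector $g$. The *solver* knows finite bounds $l\le h$ for which

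$$P=\{x\in S:\ l\le x\le h\}\tag{5}$$

is nonempty. The solver must find a point of $P$ minimizing $g\cdot x$. We assume $d\ge1$, since otherwise there is nothing to do.

The circulation problem is a box problem in two ways. In the first, Alice is the solver, $P$ is defined by (1) and (2), and $g=c$. Here $N=m$.

In the second, Bob is the solver. For prices $p$ and an arc $e=(v,w)$, let $c_p(e)=c(e)+p(v)-p(w)$. The dual of the circulation problem is to minimize $\sum_eu(e)\beta(e)$ subject to

$$\beta(e)\ge0,\qquad\gamma(e)\ge-c(e),\qquad\gamma(e)=\beta(e)+p(v)-p(w).\tag{6}$$

Subdivide each arc $e$ by a new vertex of price $p(w)-\beta(e)$. Then $\beta(e)$ and $\gamma(e)$ are the price differences across the two halves of $e$. Thus the equations in (6) confine $(\beta,\gamma)$ to a regular space with $N=2m$.

Shortest-path distances in an optimal residual network are optimal prices, so Bob may impose the upper bound $3n\max_e|c(e)|$ on every coordinate. Once he has solved this box problem, he has optimal prices $p$. He then sends the sign of every $c_p(e)$ in one more message of $2m$ bits. Alice chooses a circulation that is zero where $c_p>0$ and at capacity where $c_p<0$. By complementary slackness, such a circulation exists and has minimum cost.

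## 3. A Generic Protocol for the Box Problem

The protocol maintains a set $F$ of *fixed* coordinates, known to both parties and initially empty. The solver narrows the bounds so that $l_e=h_e$ for $e\in F$, without changing the set of minimizers of $g$.

Two vectors are *equivalent* if their difference is orthogonal to $S_F$. Equivalent vectors have the same minimizers on $P$, and they remain equivalent as $F$ grows. For $\eta\ge0$ define

$$\sigma(\eta)=\min\bigl\{\,|\{e:|y_e|>\eta\}|\ :\ y\text{ is equivalent to }g\,\bigr\}.\tag{7}$$

This nonincreasing function is known to the sender.

A *basis* is a set $I$ of coordinates such that the projection of $S_F$ onto $\mathbb R^I$ is a bijection. For $e\in I$, let $z^e\in S_F$ be the vector that projects to the $e$th unit vector. It has minimal support, so it is a sign vector. The *reduced vector* $y^I$ of a vector $y$ has entries $y\cdot z^e$ for $e\in I$ and is zero elsewhere. It is equivalent to $y$. (For circulations, $I$ is the set of unfixed arcs outside a spanning forest, and $y^I$ gives their reduced costs.)

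A basis $I$ and a point $x\in P$ form an *optimal pair* for $y$ if

$$y^I_e>0\text{ implies }x_e=l_e,\qquad y^I_e<0\text{ implies }x_e=h_e.\tag{8}$$

In this case $x$ minimizes $y\cdot x$ on $P$. Every $y$ has an optimal pair: take $I$ to be the set of nonbasic variables when the simplex method terminates.

The *profile* of $y$ records, for every sign vector $z$, the sign of $y\cdot z$ and whether $|y\cdot z|>N$. The signs alone suffice for the solver to find an optimal pair. Part (i) of the next lemma is a form of Tardos's fixing lemma [21].

**Lemma 3.1.** Let $\eta>0$, let $y$ be equivalent to $g$, and let $\|y-\eta\hat g\|_\infty\le\eta$. Let $(I,x)$ be an optimal pair for $\hat g$, and let $F'=\{e:|\hat g^I_e|>N\}$. Then:

(i) every minimizer of $g$ on $P$ agrees with $x$ on $F'$;

(ii) $|F'|\ge\sigma((N+1)\eta)$;

(iii) after $F'$ is added to $F$, we have $\sigma((N+1)\eta)=0$.

*Proof.* Suppose that a minimizer $x^*$ differs from $x$ at some $e\in F'$. By (R3), some sign vector $z\in S_F$ with $z_e\ne0$ conforms to $x^*-x$. By (8), every term of $\hat g^I\cdot z$ is nonnegative, so $\hat g\cdot z=\hat g^I\cdot z>N$. Hence

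$$g\cdot z=y\cdot z\ge\eta\,\hat g\cdot z-N\eta>0.$$

But $x^*-\varepsilon z\in P$ for small $\varepsilon>0$, which contradicts the choice of $x^*$. This proves (i).

The vector $\eta\hat g^I+(y-\eta\hat g)$ is equivalent to $g$, and its entries outside $F'$ are at most $(N+1)\eta$ in absolute value. This proves (ii). Once $F'$ is fixed, its entries on $F'$ can be replaced by zero without affecting equivalence. This proves (iii). □

The protocol has two integer parameters, $k\ge1$ and $j\in\{0,k\}$. It repeats the following steps.

*Step 1 (test for termination).* The sender finds the least $\mu\ge0$ with $\sigma(\mu)\le j$. If $\mu=0$, the sender chooses $y$ equivalent to $g$ with at most $j$ nonzero entries and transmits the signs of $y\cdot z$ for all sign vectors $z$. The solver then finds an optimal pair $(I,x)$ for $y$, outputs $x$, and stops.

*Step 2 (choose a scale).* Let $\eta_0=\mu$, let $\eta_i=\mu\,2^{-k}(N+1)^{1-i}$ for $i\ge1$, and let $s_i=\sigma(\eta_i)$. The sender finds the least $q\ge1$ with $s_{q+1}\le2s_q$ and sets $\eta=\eta_{q+1}$.

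*Step 3 (round).* The sender chooses a vector $\hat g$ that satisfies the hypothesis of Lemma 3.1 for some $y$, and transmits its profile.

*Step 4 (fix).* The solver finds an optimal pair $(I,x)$ for $\hat g$ and the set $F'$, sets $l_e=h_e=x_e$ for $e\in F'$, and transmits $F'$. Both parties add $F'$ to $F$.

The value $\mu$ in Step 1 exists because it is the least of the optimal values of finitely many linear programs. If $\mu>0$ then $s_1>j$, and since every $s_i$ is at most $N$, the index $q$ exists. Its definition gives

$$s_0\le j<s_1,\qquad s_i\le2^{i-q}s_q\quad\text{for }1\le i\le q+1.\tag{9}$$

We call an execution of Steps 2–4 a *phase*.

**Theorem 3.2.** The protocol terminates with a correct answer. A phase decreases $\dim S_F$ by $|F'|\ge s_q>j$, and at its end $\sigma(\mu2^{-k})=0$.

*Proof.* Since $F'\subseteq I$, the dimension decreases by $|F'|$. Since $(N+1)\eta=\eta_q\le\mu2^{-k}$, the other claims about a phase follow from parts (ii) and (iii) of Lemma 3.1. In particular, there are at most $d$ phases. Part (i) shows that the set of minimizers never changes, so the output of Step 1 is correct. □

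## 4. Bounds for the Protocol

It remains to choose $\hat g$ so that its profile has a short description. The minimum in (7) may be attained by different vectors at different scales. We first merge these vectors into one.

**Lemma 4.1.** In each phase there are a vector $y$ equivalent to $g$ and sets $J_0\subseteq J_1\subseteq\dots\subseteq J_{q+1}$ such that:

(i) $|J_0|\le j$, and $|J_i\setminus J_{i-1}|\le s_i$ for $1\le i\le q+1$;

(ii) $|y_e|\le5N\eta_{i-1}$ for $e\notin J_{i-1}$ and $1\le i\le q+1$;

(iii) $|y_e|\le\eta$ for $e\notin J_{q+1}$.

*Proof.* For $0\le i\le q+1$, let $\tilde y^{(i)}$ attain the minimum in (7) for $\eta_i$. Let $J_i$ be the set of $e$ such that $|\tilde y^{(i')}_e|>\eta_{i'}$ for some $i'\le i$. Then (i) holds.

We construct vectors $y^{(i)}$ equivalent to $g$ that agree with $\tilde y^{(i)}$ outside $J_i$, starting from $y^{(0)}=\tilde y^{(0)}$. Apply (R3), in the regular space $(S_F)^\perp$, to $\tilde y^{(i)}-y^{(i-1)}$. Discard the terms whose support lies in $J_i$, and add the others to $y^{(i-1)}$ to obtain $y^{(i)}$.

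Each retained term is nonzero somewhere outside $J_i$, and conforming terms do not cancel. The retained coefficients therefore sum to at most

$$\sum_{e\notin J_i}\bigl|\tilde y^{(i)}_e-y^{(i-1)}_e\bigr|\le2N\eta_{i-1}.$$

Thus $\|y^{(i)}-y^{(i-1)}\|_\infty\le2N\eta_{i-1}$.

Let $y=y^{(q+1)}$, so that (iii) holds. Each scale is at most half the preceding one, so for $e\notin J_{i-1}$ we have $|y_e|\le\eta_{i-1}+2N(\eta_{i-1}+\eta_i+\cdots)\le5N\eta_{i-1}$. □

The entries of $y$ on $J_0$ can be arbitrarily large. To describe them we use the fact that $M$ hyperplanes divide $\mathbb R^j$ into at most $(2M+1)^j$ faces of all dimensions [9]. That is, there are at most this many possibilities for the list stating whether a point lies above, on, or below each hyperplane.

**Lemma 4.2.** A phase can be carried out with $O(|F'|(k+\log N))$ bits. The final message in Step 1 needs $O(1+j(j+\log N))$ bits.

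*Proof.* Take $y$ from Lemma 4.1. Let $\hat g_e$ be $y_e/\eta$ rounded toward zero if $e\in J_{q+1}$, and zero otherwise. Then $\|y-\eta\hat g\|_\infty\le\eta$.

The sender transmits $J_0$, and then the position and value of each entry of $\hat g$ in $J_{q+1}\setminus J_0$. We have $\eta_{i-1}/\eta\le2^k(N+1)^{q+2-i}$. Hence an entry in $J_i\setminus J_{i-1}$ takes $O(k+(q+2-i)\log N)$ bits. By (9), the total is

$$\sum_{i=1}^{q+1}2^{i-q}s_q\cdot O\bigl(k+(q+2-i)\log N\bigr)=O(s_q(k+\log N)).$$

Let $A=\sum_{e\notin J_0}|\hat g_e|$, which the solver now knows. Then $\log(A+N)=O(k+q\log N)$. Consider the hyperplanes $z\cdot\xi=a$ in $\mathbb R^{J_0}$, for all nonzero sign vectors $z$ and all integers $a$ with $|a|\le A+N$. The sender names the face containing the restriction of $\hat g$ to $J_0$. This takes $O(j(k+q\log N))$ bits. By (9), $jq\le q\,2^{1-q}s_q\le s_q$, so this too is $O(s_q(k+\log N))$.

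For any sign vector $z$, the solver now knows the contribution to $\hat g\cdot z$ from outside $J_0$. The contribution from $J_0$ is an integer. The solver either knows it exactly, or knows its sign and that it exceeds $A+N$ in absolute value. In both cases the profile is determined.

The reply takes $O(|F'|\log N)$ bits, and $s_q\le|F'|$. This proves the first claim. For the final message, the sender names the support of $y$ and the face containing $y$ for the hyperplanes $z\cdot\xi=0$ on that support. □

**Theorem 4.3.** For every integer $t\ge1$, the box problem can be solved with at most $2t-1$ messages, the last from the sender, and $O(d(d/t+\log N))$ bits. If $g$ is known to have integer entries of absolute value at most $W$, where $W\ge2$, then the same number of messages and $O(d((\log W)/t+\log N))$ bits suffice.

*Proof.* By Theorem 3.2 and Lemma 4.2, all the phases together use $O(d(k+\log N))$ bits.

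For the first bound, take $j=k=\lceil d/t\rceil$. Each phase decreases the dimension by more than $d/t$, so there are at most $t-1$ phases. The final message is within the bound, since $j\le d$.

For the second bound with $t\ge2$, take $j=0$ and $k=\lceil\log(2NW)/(t-1)\rceil$. Initially $\mu\le W$, and each phase divides $\mu$ by at least $2^k$. After $t-1$ phases, if the protocol lasts that long, $\mu<1/N$. Then for every sign vector $z\in S_F$, the integer $g\cdot z$ has absolute value less than one and so is zero. By (R3), $g$ is equivalent to zero, and the protocol stops.

For the second bound with $t=1$, the sender transmits $g^I$ for a basis $I$ agreed in advance. This consists of $d$ integers of absolute value at most $NW$. □

**Theorem 4.4.** For every $r\ge2$, a deterministic $r$-round protocol finds a minimum-cost circulation with $O(m(L/r+\log m))$ bits.

*Proof.* Let $t=\lfloor r/2\rfloor$. Apply Theorem 4.3 to the second formulation of Section 2 if $L=\log U$, and to the first formulation otherwise. At most $2t$ messages are sent, and $d\le N\le2m$. □

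In the *transportation problem*, the graph is simple and bipartite, its arcs run from sources to sinks and have no capacity bounds, and the net inflow $b(v)$ at each vertex is prescribed. Alice knows $b$, and $U$ now bounds the supplies. We assume that the problem is feasible.

**Corollary 4.5.** For every $r\ge2$, a deterministic $r$-round protocol solves the transportation problem with $O(n(\min\{\log U,n\}/r+\log n))$ bits, whatever the number of arcs.

*Proof.* Bob first perturbs the costs so that no cycle of the underlying undirected graph has signed cost zero, and no nonzero signed cost changes sign. An optimal flow for the new costs is optimal for the old ones.

The dual problem is to maximize $\sum_vb(v)p(v)$ subject to $c_p\ge0$. The vectors consisting of $p$ and its tension form a regular space, namely the tension space of the graph with an added root adjacent to every vertex. Here $d=n$ and $N\le n^2$. Bob can bound all coordinates as in Section 2, and $|b(v)|\le nU$. By Theorem 4.3 with $t=\lfloor r/2\rfloor$, he obtains optimal prices.

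The arcs with $c_p=0$ form a forest, which he sends with $O(n\log n)$ bits. Alice finds a feasible flow on this forest. □

## 5. Use of Networks as Memories

We now build networks whose optimal circulations perform prescribed computations.

A *module* is an acyclic directed graph whose vertices are arranged in a sequence of *levels*. Each arc leads to the same level, leads to a later level, or *dangles*, meaning that its head is unspecified. A dangling arc is either an *output* or a *waste arc*. Every arc has a capacity and a nonnegative integer *rank*. Every vertex has one waste arc of infinite capacity, called its *drain*. All other capacities are integers. Some vertices are *inputs*. Given amounts supplied to the inputs, a *flow* routes them to the dangling arcs within the capacities.

An *exit* from a vertex $v$ is a path from $v$ that stays in the level of $v$ until its last arc, which dangles or leads to a later level. Its rank is the sum of the ranks of its arcs. A flow is *greedy* if no vertex has two exits such that every arc of the first carries flow, every arc of the second is unsaturated, and the second has smaller rank.

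Most vertices will be *splitters*. A splitter has an ordered list of outgoing arcs, ending with its drain. None of these arcs stays in its level, and their ranks are $0,1,2,\dots$ in order. A greedy flow fills them in that order. We omit the drain when giving the list.

A *bundle of order $i$* consists of $2^i$ parallel arcs of equal capacity, with ranks $0,2,\dots,2(2^i-1)$. The *size* of a module is its number of arcs, except that a bundle of order $i$ counts as $4i+1$ arcs. The next lemma justifies this convention. Its network is due to Zadeh [26], in the form used by Disser and Skutella [8].

**Lemma 5.1.** There is an acyclic network $Z_i$ with $4i+1$ arcs, terminals $s_i$ and $t_i$, and nonnegative integer capacities and costs at most $2^i$, with the following property. Its maximum flow value is $2^i$, and the minimum cost $\phi_i(x)$ of sending $x$ units has $\phi_i(0)=0$ and slope $2a$ on $[a,a+1]$, for $a=0,\dots,2^i-1$.

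*Proof.* Let $Z_0$ be one arc of capacity one and cost zero. Let $H=2^{i-1}$. Form $Z_i$ from $Z_{i-1}$ by adding four arcs of capacity $H$: the arcs $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$ of cost zero, and the *cross arcs* $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$ of cost $2H-1$.

If $y$ units pass through $Z_{i-1}$, each cross arc can carry up to $H-y$ units. Thus $x$ units can be sent in this way exactly when $0\le y\le\min\{x,2H-x\}$, and the least cost of doing so is $\phi_{i-1}(y)+(2H-1)(x-y)$. The slopes of $\phi_{i-1}$ are at most $2H-2$, so the largest $y$ is best.

For $x\le H$ this gives $\phi_i(x)=\phi_{i-1}(x)$. On $[H+a,H+a+1]$ it gives slope $2(2H-1)-2(H-a-1)=2(H+a)$. □

The *span* of a level is one more than the largest rank of an arc with its tail in that level. Let $\Phi$ be a function, possibly partial, from bit strings of one fixed length to bit strings of another. Let $\lambda$ be a positive integer. A module *computes $\Phi$ with loss $\lambda$* if the following hold.

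(M1) Every finite capacity is at most $2^\lambda$, and so is the product of the spans.

(M2) There are two inputs for each argument bit $x_i$ and two outputs for each result bit $y_j$. If $\Phi(x)=y$ and the inputs receive $2^\lambda x_i$ and $2^\lambda(1-x_i)$, then every greedy flow carries $y_j$ and $1-y_j$ on the outputs.

Modules with losses $\lambda_1$ and $\lambda_2$ can be combined in two ways. To place them *in series*, multiply the capacities of the first by $2^{\lambda_2}$, attach its outputs to the inputs of the second, and put its levels first. The loss is $\lambda_1+\lambda_2$. To place them *side by side*, put the levels of one before those of the other, and add a first level of new inputs. Each new input is a splitter with one arc, of capacity $2^{\lambda_1}$ or $2^{\lambda_2}$, to the corresponding old input. The loss is $\lambda_1+\lambda_2+1$. Both constructions are correct because a greedy flow is greedy on each part.

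**Lemma 5.2.** Suppose that a module of size $s\ge2$ computes $\Phi$ with loss $\lambda$, and that $\Phi(0,\dots,0)$ is defined. Then there is a network with $O(s)$ arcs and integer data of $O(\lambda+\log s)$ bits in which every minimum-cost circulation carries the bits of $\Phi(0,\dots,0)$ on designated arcs. For a given underlying graph, division into levels, and loss, the capacities of the network depend only on the capacities of the module, and its costs depend only on the ranks.

*Proof.* Let $\Phi$ have $a$ argument bits. Add a new first level consisting of one splitter, the *source*, with an arc of capacity $2^\lambda$ to the input for each $1-x_i$. Lead every dangling arc to a new vertex, the *sink*. Add a *return arc* from the sink to the source with capacity $T=a2^\lambda$. Give the drains capacity $T+1$. Every directed cycle uses the return arc, so no drain is ever saturated.

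Let $\omega_i$ be the product of the spans of the levels after level $i$, and let $\omega$ be the product of all the spans. An arc with its tail in level $i$ costs $\omega_i$ times its rank, and the return arc costs $-\omega$. Every arc then costs less than $\omega$, and every arc with its tail in a level after $i$ costs less than $\omega_i$.

Let $f$ be a minimum-cost circulation. It saturates the return arc, which forms a negative cycle with the drain of the source. Suppose that two exits from a vertex in level $i$ violate greediness. Extend the first to the sink along arcs that carry flow; this does not decrease its cost. Extend the second to the sink by a drain, if necessary; this adds less than $\omega_i$ to its cost. The second path is still cheaper, so moving a little flow to it improves $f$, a contradiction. Hence $f$ is greedy, and (M2) applies.

Finally, replace each bundle of order $i$ by a copy of $Z_i$. Multiply its capacities by the common capacity of the bundle, and its costs by the multiplier of the bundle's level. By Lemma 5.1, the minimum cost of sending any amount is unchanged. Every optimal circulation of the new network therefore agrees, outside these copies, with an optimal circulation of the old one. Since $2^i\le2^\lambda$, all data have $O(\lambda+\log s)$ bits. □

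**Lemma 5.3.** Let $\Phi$ be computed by a circuit of depth $D$ made of NOT gates and two-input AND and OR gates. Let $s\ge2$ be its total number of gates, inputs, and outputs. Then a module of size $O(s)$ computes $\Phi$ with loss $O((D+1)\log s)$.

*Proof.* By De Morgan's laws, a circuit of $O(s)$ AND and OR gates and depth at most $D$ computes every result bit and its complement from the literals $x_i$ and $1-x_i$. Let $\psi=O(s)$ be a power of two that exceeds every fan-out by at least two.

Make each literal a splitter in level 0, and each gate of depth $i$ a splitter in level $i$. A wire into a gate of depth $i$ becomes an arc of capacity $\psi^{D+1-i}$, and an output wire becomes an output of capacity one. The list of a splitter consists of its outgoing wires. For an AND gate of depth $i$, these are preceded by a waste arc of capacity $\psi^{D+1-i}$.

The wires leaving a vertex of level $i$ have total capacity at most $\psi^{D+1-i}$. Suppose that each true literal receives $\psi^{D+1}$ and each false literal receives nothing. By induction on $i$, a greedy flow saturates the true wires and leaves the false ones empty. Every span is at most $\psi$, so the loss is $(D+1)\log\psi$. □

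A circuit with $s$ gates has a description of $O(s\log s)$ bits, which is too few for our purpose. The next lemma stores much more.

**Lemma 5.4.** For every $\rho\times k$ matrix of bits, there are two modules of size $O(\rho+k)$ and loss $7k+5$ that map the $i$th unit vector of length $\rho$ to the $i$th row. In the first, the *capacity memory*, only capacities depend on the matrix. In the second, the *cost memory*, only ranks depend on the matrix.

*Proof.* Let $M_j=4+4^2+\dots+4^j$, with $M_0=0$, and let $M=M_k$. If row $i$ is $(d_1,\dots,d_k)$, encode it as $a_i=\sum_jd_j4^j\le M$.

In the first level, the input for $x_i$ is a splitter with one arc, of capacity $M$, to a vertex $v_i$. The input for $1-x_i$ has only its drain. Thus exactly one $v_i$ receives flow, and it receives $M$ units. The second level will deliver $a_i$ units to a vertex $X_k$ and $M-a_i$ units to a vertex $\bar X_k$.

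*The second level of the capacity memory.* Each $v_i$ is a splitter with an arc of capacity $a_i$ to $X_k$, followed by an arc of capacity $M$ to $\bar X_k$. This has the stated effect.

*The second level of the cost memory.* Let $H=4^{k+1}>M$. The level contains the $v_i$ and one more vertex $o$. Each $v_i$ has an arc of rank 2 to $o$ and a *direct arc* of rank $2a_i+1$ to $\bar X_k$, both of capacity $M$. A bundle of $H$ arcs of capacity one leads from $o$ to $X_k$. All drains in this level have rank $2H+1$.

Let $v_i$ be the vertex that receives flow. Its exit through the $j$th arc of the bundle has rank $2j$. No drain in this level carries flow, since otherwise the direct arc would be an unsaturated exit of smaller rank. Let $y$ be the flow through the bundle. If $y>a_i$, an exit of rank at least $2a_i+2$ carries flow while the direct arc is unsaturated. If $y<a_i$, the direct arc carries flow while an exit of rank at most $2a_i$ is unsaturated. Hence $y=a_i$ in a greedy flow.

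*Extraction of the digits.* The remaining levels are the same in both memories. For the selected row, let

$$\xi_j=\sum_{j'\le j}d_{j'}4^{j'},\qquad\bar\xi_j=M_j-\xi_j.$$

For $j=k,k-1,\dots,1$ there is a level with two splitters $X_j,\bar X_j$, followed by a level with two splitters $Y_j,\bar Y_j$. The list of $X_j$ is as follows.

| Rank | Capacity | Destination |
|---|---|---|
| 0 | $M_{j-1}$ | $Y_j$ |
| 1 | $M_{j-1}$ | $\bar Y_j$ |
| 2 | $1$ | output for $d_j$ |
| 3 | $4^j-2M_{j-1}-1$ | waste |
| 4 | $M_{j-1}$ | $Y_j$ |

The waste capacity is positive because $M_{j-1}=(4^j-4)/3$. The list of $\bar X_j$ is the same with $Y_j$ and $\bar Y_j$ exchanged and with the output for $1-d_j$. The list of $Y_j$ is a waste arc followed by an arc to $X_{j-1}$, both of capacity $M_{j-1}$. The list of $\bar Y_j$ is the same with $\bar X_{j-1}$. For $j=1$ the lists of $Y_j$ and $\bar Y_j$ are empty.

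We claim that $X_j$ and $\bar X_j$ receive $\xi_j$ and $\bar\xi_j$. This holds for $j=k$. Assume it for $j$, and by symmetry suppose that $d_j=1$.

Then $X_j$ receives $4^j+\xi_{j-1}$. It saturates its first four arcs and sends $\xi_{j-1}$ on the fifth. Meanwhile $\bar X_j$ receives $\bar\xi_{j-1}\le M_{j-1}$ and sends all of it on its first arc. The two outputs therefore carry 1 and 0, as required. Also, $Y_j$ receives $M_{j-1}+\xi_{j-1}$ and $\bar Y_j$ receives $M_{j-1}+\bar\xi_{j-1}$. Each discards $M_{j-1}$ and passes on the rest, which proves the claim for $j-1$.

The bundle has order $2k+2$, so the size is $O(\rho+k)$. The finite capacities are at most $H$, and the product of the spans is at most $2(2H+2)18^k\le2^{7k+5}$. □

## 6. The Pointer-Chasing Technique

We shall chain memories together so that the contents of one give the address for the next. Problems of this kind were introduced by Papadimitriou and Sipser [19]; see also [17]. We need a version in which a protocol with too few rounds must send a constant fraction of all the tables together. We first prove this for queries and then transfer it to communication.

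Let $D,\ell\ge1$, $R=2D$, and $K=2^\ell$. The *pointer problem* has $R$ tables, each with one entry for every address in $\{0,1\}^\ell$. Entry $a$ of table $t$ consists of an address $\pi_t(a)$ and a bit $\theta_t(a)$, where $\pi_t$ is a permutation. Let $a_0=(0,\dots,0)$ and $a_t=\pi_t(a_{t-1})$. The *path* consists of entry $a_{t-1}$ of table $t$, for $t=1,\dots,R$. The answer is the parity of the bits on the path.

A query algorithm *with $D$ batches* chooses each batch of queries from the answers to the earlier batches.

**Lemma 6.1.** Suppose that an algorithm reads at most $Q$ entries in $D$ batches, and that it is correct with probability at least $3/5$ on uniformly random tables. Then $Q\ge KD/20$.

*Proof.* We may assume that the algorithm is deterministic. Whenever a batch would bring the number of entries read in a table to at least $K/2$, enlarge the batch to include the whole table. At most $2Q$ entries are now read. At the start of a batch, each table is either completely read or has fewer than $K/2$ entries read.

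The *front* is the first unread entry on the path. Reveal the entries of a batch one at a time, taking the tables in the order $R,R-1,\dots,1$. If the front belongs to the batch, take it first within its table. When the front is read, all the entries of the batch in later tables have already been revealed. Hence the front moves at most once per batch.

Consider a move from table $t$. Call an address *free* if it is not the value of $\pi_t$ at an entry read before the move. Given everything revealed so far, $a_t$ is uniform over the free addresses, of which there are more than $K/2$. The *run* of a free address $a$ is the maximal sequence of entries already read that is obtained by following pointers from entry $a$ of table $t+1$. It may be empty. The front advances by one plus the length of the run of $a_t$.

The runs are disjoint, because the $\pi_t$ are permutations. Mark all their entries. The conditional expected length of the run of $a_t$ is at most $2/K$ times the number of entries marked in this move.

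No entry is marked twice. For suppose that an entry is marked in moves from tables $t$ and $t'>t$. There is only one address in table $t'+1$ from which it is reached. The earlier run contains an entry of table $t'$, already read, that points to this address. So the address is not free at the later move, a contradiction.

The expected total length of the runs followed by the front is therefore at most $4Q/K$. If the whole path is read, this total is at least $R-D=D$. By Markov's inequality, that happens with probability at most $4Q/(KD)$. Otherwise some bit on the path is unread, and the output is correct with conditional probability $1/2$. Thus $3/5\le1/2+2Q/(KD)$. □

To pass from entries to bits, we use a linear resilient function [7]. Let $h=\ell+1$. Fix an $h\times4h$ matrix $\Lambda$ over $GF(2)$ in which every nonempty set of rows sums to a vector with more than $h/2$ ones. Such a matrix exists: for a random matrix, Hoeffding's inequality shows that a given set fails with probability at most $e^{-9h/8}<2^{-h}$.

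In the *coded pointer problem*, each entry is represented by any string $z$ of $4h$ bits such that $\Lambda z$ equals the entry. The input has $\nu=4hKR$ bits.

**Lemma 6.2.** A randomized algorithm with $D$ batches that solves every instance of the coded pointer problem with probability at least $3/5$ reads at least $\nu/320$ bits in the worst case.

*Proof.* Suppose that it reads at most $Q'$ bits, and run it on a uniformly random representation of given tables. Any $h/2$ or fewer unit vectors, together with the rows of $\Lambda$, are linearly independent. So any $h/2$ or fewer bits of the representation of an entry are uniformly distributed, whatever the entry.

We can therefore answer queries to an entry by tossing coins, until a batch brings the number of its queried bits above $h/2$. In that batch we read the entry and complete its representation at random, consistently with the earlier answers. This simulation reads at most $2Q'/h$ entries in $D$ batches. By Lemma 6.1, $Q'\ge hKD/40=\nu/320$. □

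We now use the round-preserving lifting theorem of Chattopadhyay, Filmus, Koroth, Meir, and Pitassi. We state it for the inner product modulo two on $b$ bits, whose discrepancy is at most $2^{-b/2}$.

**Theorem 6.3** [5, Theorem 5.1]. There is a constant $\kappa$ with the following property. Let $\nu\ge2$ and $b\ge\kappa\log\nu$. Suppose that Alice holds $x_1,\dots,x_\nu\in\{0,1\}^b$ and Bob holds $y_1,\dots,y_\nu\in\{0,1\}^b$. For every public-coin protocol with $D$ rounds and $B\le2b\nu$ bits, there is a randomized algorithm that reads $O(B/b+1)$ bits of a string $z\in\{0,1\}^\nu$ in $D$ batches and outputs a transcript. For every $z$, this output is within total variation distance $1/15$ of the transcript of the protocol on a uniformly random input satisfying $x_i\cdot y_i\equiv z_i\pmod2$ for all $i$.

**Theorem 6.4.** There is a constant $\alpha\in(0,1)$ with the following property. If $2\le r\le\alpha L/\log^2m$, then there is a graph with at most $m$ arcs on which every $r$-round public-coin protocol that finds a minimum-cost circulation with probability at least $2/3$ uses $\Omega(mL/r)$ bits. This holds for integer data of absolute value at most $2^L$. It holds even if Alice need only determine the flow on one designated arc, under the promise that all minimum-cost circulations put the same value, 0 or 1, on that arc.

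*Proof.* Let $\delta\le1/2$ be a small positive constant, and let $\alpha$ be sufficiently small compared with $\delta$. Put

$$D=r+1,\qquad R=2D\le3r,\qquad k=\lfloor\delta L/r\rfloor,\qquad b=\lceil2\kappa\log m\rceil.$$

Let $\rho$ be the largest power of two not exceeding $\delta m/r$. Since $m/r\ge L/r\ge\alpha^{-1}\log^2m$, the choice of $\alpha$ ensures that $\rho$ exceeds any prescribed constant and that

$$k\ge\log^2m,\qquad k\ge4(\log\rho+1)b.\tag{10}$$

Let $\ell$ be the largest integer with $4(\ell+1)b\,2^\ell\le\rho k$. By (10), $\ell\ge\log\rho$. Also $\ell=O(\log m)$. Define $K$, $h$, and $\nu$ as above. The maximality of $\ell$ gives

$$R\rho k/4<b\nu\le R\rho k.\tag{11}$$

Hence $b\nu=\Theta(mL/r)$. Moreover $\nu\le m^2$, so $b\ge\kappa\log\nu$.

Give Alice and Bob strings as in Theorem 6.3, one pair for each bit of the coded pointer problem. Each party then has a *block* of $4hb$ bits for each entry. For each table, Alice arranges her $K$ blocks in a $\rho\times k$ matrix, using the first $\log\rho$ bits of the address to choose the row. A row receives $K/\rho$ blocks, which fit by the choice of $\ell$, and is padded with zeros. Bob does the same with his blocks.

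For each table we build a module that maps an address and a parity bit to the next address and the updated parity bit. It has three parts in series.

*Part 1 (decode).* A circuit converts the first $\log\rho$ address bits into two copies of the corresponding unit vector. It passes on the other bits.

*Part 2 (read).* A capacity memory for Alice's matrix, a cost memory for Bob's matrix, and a module that copies the other bits are placed side by side.

*Part 3 (combine).* A circuit uses the remaining address bits to select one block from each of the two rows. It forms the $4h$ inner products and multiplies by $\Lambda$. This gives the next address and a bit, which is added to the parity.

The two circuits do not depend on the parties' strings. Built from binary trees, they have size $O(\rho+k+h^2)$ and depth $O(\log m)$. By (10) and Lemmas 5.3 and 5.4, the module has size $O(\rho+k)$ and loss $O(k+\log^2m)=O(k)$.

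Place the $R$ modules in series and apply Lemma 5.2. The resulting network has $O(R(\rho+k))=O(\delta m)$ arcs and data of $O(Rk)=O(\delta L)$ bits, with absolute implied constants. For small $\delta$, it has at most $m$ arcs and data of absolute value at most $2^L\le\min\{U,C\}$. Its graph is fixed, its capacities depend only on Alice's strings, and its costs depend only on Bob's. Whenever the inner products form an instance of the coded pointer problem, every minimum-cost circulation carries the answer on the final parity arc.

Now suppose that an $r$-round protocol determines the flow on this arc. Let Alice announce the result in one more one-bit message. The new protocol has at most $D$ rounds; let it use $B$ bits. If $B>2b\nu$, we are done by (11).

Otherwise Theorem 6.3 gives an algorithm with $D$ batches that reads $O(B/b+1)$ bits. By outputting the last bit of its transcript, it solves the coded pointer problem with probability at least $2/3-1/15=3/5$. By Lemma 6.2, $B/b+1=\Omega(\nu)$. Since $\nu\ge\rho$ is large, $B=\Omega(b\nu)=\Omega(mL/r)$. □

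Theorems 4.4 and 6.4 together prove (4). In the next two corollaries, the upper bounds are deterministic and the lower bounds allow error probability $1/3$.

**Corollary 6.5.** Suppose that $L\ge\alpha^{-2}\log^4m$ and that each message may have at most $m$ bits. Then the worst-case number of messages needed to find a minimum-cost circulation is $\Theta(\sqrt L)$.

*Proof.* With $r=\lceil\sqrt L\rceil$, Theorem 4.4 uses $O(m\sqrt L)$ bits. Cutting its messages into pieces of at most $m$ bits, separated by one-bit acknowledgments, gives $O(\sqrt L)$ messages.

Conversely, suppose that $r$ messages suffice, where we may assume $r\ge2$. If $r\le\sqrt L$, then $r\le\alpha L/\log^2m$, and Theorem 6.4 gives $rm=\Omega(mL/r)$. In either case $r=\Omega(\sqrt L)$. □

**Corollary 6.6.** There is a constant $\alpha'>0$ such that, for $2\le r\le\alpha'n/\log^2n$, the best $r$-round protocols for transportation problems with at most $n$ vertices and real data use $\Theta(n^2/r)$ bits in the worst case.

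*Proof.* The upper bound is Corollary 4.5. For the lower bound, take the graph of Theorem 6.4 with $L=m=\lfloor n/3\rfloor$, and eliminate capacities as in [1,24]. Each arc $e=(v,w)$ becomes a source of supply $u(e)$, joined to $v$ at cost zero and to $w$ at cost $c(e)$. The demand at $v$ is the total capacity of the arcs leaving $v$.

Feasible flows correspond to circulations of the same cost, with $f(e)$ the flow from $e$ to $w$. There are at most $3m$ vertices. The supplies and demands depend only on $u$, and the new costs depend only on $c$. □

**Corollary 6.7.** Consider an algorithm that examines the data only through yes-or-no tests, each an arbitrary function of the capacities alone or of the costs alone. Suppose that it makes its tests in $r$ batches, where $2\le2r\le\alpha L/\log^2m$, and then names the arcs that carry flow in some minimum-cost circulation. Then it makes $\Omega(mL/r)$ tests in the worst case.

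*Proof.* The parties simulate each batch with two messages, using one bit per test. Apply Theorem 6.4. □

## 7. Remarks

In the range of (4), the number of rounds times the number of bits per arc is $\Theta(\min\{\log U,\log C,m\})$. Only the shorter of the two kinds of data matters. An optimal protocol approximates that kind alone and treats the other exactly. Thus, although scaling both kinds improves the running time in [1], it cannot reduce the worst-case communication in this range by more than a constant factor.

These results concern information, and they give no new bound on running time. In particular, we do not claim that the sender's computation takes polynomial time, since evaluating (7) requires a sparsest representative. It would be interesting to attain the bound of Theorem 4.4 with polynomial local computation.

The lower bound applies only when both capacities and costs have $\Omega(\log^2m)$ bits, and we have not determined the answer for $r>\alpha L/\log^2m$. The simplest open case is that of unlimited rounds. The signs of the optimal reduced costs form a certificate of $2m$ bits, and Theorem 4.4 solves the problem with $O(m\log m)$ bits, even for real data. We do not know whether $O(m)$ bits suffice.

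Theorem 4.3 uses only regularity, so it covers linear programs $\min\{g\cdot x: Ax=0,\ l\le x\le h\}$ with any totally unimodular matrix $A$ known to both parties. For a general matrix, we do not know whether the holder of the bounds and the holder of the objective can find an optimum with a number of bits nearly linear in the number of variables.
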